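# Optimal Linear Filters for Jump Localization in Regression Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the jump location curves of a regression surface can be recovered from an $n\times n$ grid by a detector that applies the same rule, at each pixel, to a fixed number of local linear filters. The curves are assumed to be disjoint and $C^\gamma$ with $\gamma>1$, the surface is $C^{\gamma-1}$ on either side, and jumps are at least $\delta$. For Gaussian noise of level $\sigma$, we determine the best asymptotic worst-case Hausdorff error in the interior of the design to within two pixels. With $k\ge1$ even filters (the second-order type) and at least two odd filters (the first-order type), it lies between $\Lambda_k$ and $\Lambda_k+2$ pixels, where
$$\Lambda_k=\frac{\sigma}{\delta}\sqrt{\frac{\pi\gamma}{k(\gamma-1)}}.$$
The lower bound allows arbitrary filter shapes and decision rules. The upper bound comes from zero-crossings of filters decaying like $1/|y|$. These attain the minimax rate $1/n$ without a logarithmic factor, also for non-Gaussian noise with sufficiently many moments. Odd filters alone, or filters of a single scale, necessarily lose a factor $\sqrt{\log n}$. Even filters alone have a larger error than the combination when $\sigma/\delta$ is large.

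**Key Words:** Edge detection; Hausdorff distance; Jump location curves; Minimax lower bound; Steerable filters; Zero-crossing.

## 1 Introduction

The curves along which a regression surface jumps, called edges in image processing, are often its most important feature. Classical edge detectors share a simple structure. The data are convolved with a few masks, and each pixel is classified from the responses. Two questions are basic to this approach: which masks should be used, and how accurately can the best ones locate a curve?

A common view is that first-order derivative masks cope better with noise, while zero-crossings of second-order derivative masks localize better. On this ground, Sun and Qiu (2007) combined an estimated gradient magnitude with the sign of an estimated Laplacian. On an $n\times n$ grid, they gave the Hausdorff rate $n^{-1}(\log n)^{1/2+\eta}$, $\eta>0$, which misses the minimax rate $n^{-1}$ by a logarithmic factor. Their analysis does not tell whether that factor is the price of using a few linear filters, or whether both types of filters are needed.

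In the statistical literature, the minimax theory of boundary estimation is due to Korostelev and Tsybakov (1993). Kernel, local polynomial and wavelet detectors were studied by Müller and Song (1994), Qiu and Yandell (1997), Wang (1998) and Qiu (2002), among others. More recently, Bengs *et al.* (2019) constructed confidence sets for a smooth jump curve, and Henneuse (2024) obtained nearly optimal rates under geometric conditions allowing corners and multiple points. To our knowledge, all published Hausdorff bounds for detectors using a fixed number of linear filters lose at least a logarithmic factor. Lower bounds for linear filtering are known in the different problem of denoising (Arias-Castro and Donoho 2009, Maleki *et al.* 2012), where the estimator itself is linear.

In the image processing literature, Marr and Hildreth (1980) proposed the Laplacian of Gaussian, and Haralick (1984) proposed a second derivative in the gradient direction. Canny (1986) posed the choice of filter as an optimization problem for a one-dimensional profile. With related criteria, Castan *et al.* (1990) arrived at an exponential smoother, which has a cusp. Jacob and Unser (2004) optimized such criteria over families of the steerable filters of Freeman and Adelson (1991). Perona and Malik (1990) combined even and odd filters, and Kakarala and Hero (1992) gave Cramér–Rao bounds for the position of an edge. These criteria concern the response at one place on an edge. They do not determine the error of the whole detected set.

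In this paper, we solve the filter design problem for the Hausdorff error, asymptotically and up to two pixels, for smooth disjoint curves in Gaussian noise. We compare all detectors that apply one rule at every pixel to a fixed number of filters with polynomially shrinking windows. The best error is governed by the number $k$ of even filters, through the constant $\Lambda_k$ above. Two odd filters suffice to attain it, and further odd filters cannot bring the error below $\Lambda_k$. Our even filters decay like $1/|y|$ over a wide range of scales. We also prove that detectors using only odd filters, or only one scale, lose a factor $\sqrt{\log n}$. This gives a precise form to the view that motivated Sun and Qiu (2007).

Section 2 describes the class of detectors and the proposed procedure. Section 3 states the results, and Section 4 compares the different types of detectors. Section 5 gives concluding remarks. Proofs are in the appendices.

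## 2 Jump Detection by Scale-Free Filtering

We observe
$$Z(x)=g(x)+\varepsilon(x),\qquad x\in\{(i/n,j/n):1\le i,j\le n\},\tag{1}$$
where the errors are i.i.d. with mean 0 and variance $\sigma^2>0$. Design points are called pixels. Fix $\gamma>1$, $B>\delta>0$ and $r_0>0$, and put
$$a=1-1/\gamma,\qquad \alpha=\min(1,\gamma-1).$$
We write $C^s$ for the Hölder class, with the derivative of order $s-1$ Lipschitz when $s$ is an integer. Let $\mathcal G$ consist of the functions $g:\mathbb R^2\to[-B,B]$ having a closed, possibly empty, set $D$ of jump location curves (JLCs) with the following properties.

**(G1)** For each $z\in D$ there are orthonormal coordinates with origin $z$ in which, for $|y|<r_0$,
$$D=\{y_2=f(y_1)\},\qquad g(y)=g_0(y)+g_1(y)1\{y_2>f(y_1)\}.$$
Here $f(0)=f'(0)=0$, $\|f\|_{C^\gamma}\le B$, $\|g_i\|_{C^{\gamma-1}}\le B$, and the jump size $C_z=g_1(0)$ is at least $\delta$.

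**(G2)** $|g(y)-g(y')|\le B|y-y'|^\alpha$ whenever the segment $[y,y']$ does not meet $D$.

To avoid boundary effects, fix $0<\rho<1/4$ and let $\Omega_\rho=[\rho,1-\rho]^2$. The interior Hausdorff error of an estimator $\widehat D$ is
$$d_\rho(\widehat D,D)=\max\Big\{\sup_{x\in\widehat D\cap\Omega_\rho}\operatorname{dist}(x,D),\ \sup_{z\in D\cap\Omega_\rho}\operatorname{dist}(z,\widehat D)\Big\},$$
with $\sup\emptyset=0$ and $\operatorname{dist}(x,\emptyset)=\infty$. Thus $nd_\rho$ is the error in pixels. No estimator has worst-case error $o(1/n)$, because two horizontal steps lying between the same two rows give identical data.

### 2.1 Filter detectors

A *filter* is a nonrandom function $\phi:\mathbb Z^2\to\mathbb R$ supported in $|p|\le n^\beta$, for some fixed $\beta<1$. Its response at a pixel $x$ is $\sum_p\phi(p)Z(x+p/n)$. A *filter detector* consists of $N$ filters and a Borel set $\mathcal A\subset\mathbb R^N$. It flags a pixel of $\Omega_{\rho/2}$ when the vector of responses belongs to $\mathcal A$. The number $N$ is fixed, but the filters and $\mathcal A$ may depend on $n$ and on all the model constants.

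The detector is of *type $(k,m)$* if it has $k$ even filters, $\phi(-p)=\phi(p)$, and $m$ odd filters, $\phi(-p)=-\phi(p)$. Symmetric estimators of first-order derivatives are odd, and those of second-order derivatives are even. Splitting each filter into its even and odd parts shows that every filter detector is of type $(N,N)$. A response at a neighboring pixel counts as one more filter, which is in general neither even nor odd. In this way the class includes zero-crossing rules, non-maximum suppression, and the procedure of Sun and Qiu (2007) with a nonrandom threshold.

The detector is *single-scale* if there are a constant $C_0$ and radii $1\le R\le n^\beta$ such that every $\phi$ in the span of its filters is supported in $|p|\le R$ and satisfies
$$\max_p|\phi(p)|\le \frac{C_0}{R}\Big(\sum_p\phi(p)^2\Big)^{1/2}.\tag{2}$$
Two standard families are single-scale, whatever the bandwidth (see Appendix D). The first consists of rules based on the coefficients of one local polynomial fit, with fixed degree and a fixed continuous, compactly supported kernel. The second consists of rules based on a fixed-size block of the image, after smoothing by a fixed $C^\infty$ compactly supported kernel.

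### 2.2 Proposed jump detection procedure

Suppose that a pixel lies at a small distance $t$ from a straight edge. An even mask of radius $r$, with bounded weights summing to zero, can have a mean response of order $\delta n^2rt$. Its noise is of order $\sigma nr$. It therefore estimates $t$ with standard error of order $\sigma/(\delta n)$, *whatever the value of $r$*. Disjoint dyadic annuli give independent estimates, and averaging about $\log n$ of them gains a factor $\sqrt{\log n}$. This is the factor lost in taking a maximum along the curve. Equal weights on the annuli correspond to the filter $1/|y|$.

Fix $0<\eta<a$ and let
$$h=n^{-1/\gamma},\qquad b=n^{-1+\eta},\qquad \ell=\log(h/b)=(a-\eta)\log n.$$
Choose a $C^\infty$ function $W$ on $[0,\infty)$, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$, such that
$$\int_0^\infty W(r)r^j\,dr=0\quad\text{for all integers }0\le j<\gamma-1.\tag{3}$$
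Condition (3) can be met by adjusting $W$ on $(1/2,1)$. Put $w(r)=W(r/h)-W(r/b)$. For $k\ge1$, let
$$\psi_k(\omega)=\frac1k\sum_j\cos(2j\omega),$$
where the sum is over $|j|\le(k-1)/2$ for odd $k$, and over $1\le|j|\le k/2$ for even $k$. Then $|\psi_k|\le\psi_k(0)=1$ and $\int_0^{2\pi}\psi_k^2=2\pi/k$. Define
$$\Phi_\theta(y)=\frac{w(|y|)}{|y|}\,\psi_k(\arg y-\theta),\qquad L_\theta(x)=\frac1{2\ell n}\sum_{y\in n^{-1}\mathbb Z^2}\Phi_\theta(y)Z(x+y).$$
The functions $\Phi_\theta$ vanish near the origin, are even, and span a space of dimension $k$. Hence every $L_\theta(x)$ is computed from $k$ fixed even filters. For $k=1$, the filter is the Laplacian of a radial kernel that is conical on $b\le|y|\le h/2$.

Next, let $K\ge0$ be Lipschitz on $[0,\infty)$, supported in $[0,1]$, and normalized by $\int_{y_2>0}y_2K(|y|)\,dy=1$. The rescaled gradient estimator
$$G(x)=\frac1{n^2b^3}\sum_{y\in n^{-1}\mathbb Z^2}y\,K(|y|/b)\,Z(x+y)$$
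uses two odd filters.

**Proposed Jump Detection Procedure**

- At each pixel $x$, compute $G(x)$ and $M(x)=|G(x)|$. Discard $x$ if $M(x)<1/\log n$.
- Let $\widehat\theta(x)$ be the direction perpendicular to $G(x)$, and put $L(x)=L_{\widehat\theta(x)}(x)$.
- Flag $x$ if $|L(x)|\le1.25\,M(x)$.

This is a detector of type $(k,2)$. Close to a JLC, $L/M$ estimates the signed distance to the curve in pixels, so the last step selects the zero-crossings of $L$.

### 2.3 Selection of the bandwidths

The outer bandwidth $h$ is chosen so that the bias $h^\gamma$, caused by the bending of the curve and the variation of the surface, is of the order of one pixel. The inner bandwidth $b$ keeps individual errors from dominating the response. A smaller $\eta$ gives a better constant and requires more moments. The procedure needs neither $\sigma$ nor $\delta$. For example, $h=n^{-1/2}$ and $b=n^{-3/4}$ give the rate $1/n$ for $\gamma=2$ when the errors have nine moments.

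## 3 Statistical Properties

Define
$$\Lambda_k(\eta)=\frac\sigma\delta\sqrt{\frac{\pi(1+\eta)}{k(a-\eta)}},\qquad \Lambda_k=\Lambda_k(0)=\frac\sigma\delta\sqrt{\frac{\pi\gamma}{k(\gamma-1)}}.$$

**Theorem 3.1** *In model (1), suppose that $E|\varepsilon|^q<\infty$ for some $q>2/\eta$. Then the set $\widehat D$ flagged by the proposed procedure satisfies*
$$\inf_{g\in\mathcal G}P_g\{n\,d_\rho(\widehat D,D)\le\Lambda_k(\eta)+1.97\}\to1.$$

In particular, three linear filters attain the minimax rate $1/n$ over $\mathcal G$. With a suitable $\eta$, a finite moment of any order above $2\gamma/(\gamma-1)$ is enough.

For the converse, say that a detector *fails at accuracy $r_n$* if
$$\inf_{g\in\mathcal G}P_g\{n\,d_\rho(\widehat D,D)\le r_n\}\to0.$$

**Theorem 3.2** *Suppose that the errors in model (1) are Gaussian.*

*(i) Every detector of type $(k,m)$, with $k\ge1$ and $m\ge0$, fails at every constant accuracy $r<\Lambda_k$.*

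*(ii) Every detector of type $(k,0)$, with $k\ge1$, fails at every constant accuracy $r<\sqrt{3-2/\gamma}\;\Lambda_k$.*

*(iii) Every detector of type $(0,m)$ fails at accuracy $c_*\sqrt{\log n}$, for some $c_*>0$.*

*(iv) Every single-scale detector fails at accuracy $c_*\sqrt{\log n}$, for some $c_*>0$.*

*The order $\sqrt{\log n}$ in (iii) and (iv) is attained by a single-scale detector of type $(0,2)$.*

The lower bounds use only piecewise constant surfaces with known levels. Taking $\eta$ small in Theorem 3.1 gives the main conclusion.

**Corollary 3.3** *For Gaussian errors, let $r^*_{k,m}$ be the infimum of the constants $r$ for which some detector of type $(k,m)$ satisfies $\inf_{g\in\mathcal G}P_g\{nd_\rho\le r\}\to1$. Then*
$$\Lambda_k\le r^*_{k,m}\le\Lambda_k+2\qquad\text{for all }k\ge1,\ m\ge2.$$
*In particular, $r^*_{k,m}/\Lambda_k\to1$ as $\sigma/\delta\to\infty$.*

## 4 Comparison of the Types of Detectors

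Table 1 evaluates the bounds for $\gamma=2$. The entries are rounded values of the formulas in Section 3. They are limits as $n\to\infty$, and do not come from simulation.

Table 1: Best worst-case error, in pixels, for Gaussian noise and $\gamma=2$.

| Filters used | $k=1$, $\sigma/\delta=1$ | $k=1$, $\sigma/\delta=4$ | $k=3$, $\sigma/\delta=4$ |
|---|---|---|---|
| $k$ even and two or more odd | 2.5 to 4.5 | 10.0 to 12.0 | 5.8 to 7.8 |
| $k$ even only | at least 3.5 | at least 14.2 | at least 8.2 |
| Odd only, or single-scale | unbounded | unbounded | unbounded |

The two types of filters have different roles. Seen from a point on a straight edge, the surface is a constant plus an odd function. Even filters cannot distinguish such a point from a flat region, so odd filters are the natural tool for rejecting false edges. Displacing the edge slightly changes the surface on a thin strip through the point, and that change is nearly even. So even filters carry the information about position, and Lemma C.2 shows that odd filters cannot accumulate it across scales in the same way.

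## 5 Conclusions

For smooth disjoint JLCs in Gaussian noise, we have determined to within two pixels the best asymptotic Hausdorff error of a fixed bank of local linear filters. It is attained by combining a gradient with the zero-crossings of a filter decaying like $1/|y|$.

The results have three limitations. Condition (G1) excludes corners, crossings and vanishing jumps. The lower bounds do not cover tracking, hysteresis, or searches over a growing number of templates. Finally, the gain over single-scale filters is logarithmic in $n$, and its size for images of moderate resolution remains to be studied.

## References

Arias-Castro, E., and Donoho, D.L. (2009), "Does median filtering truly preserve edges better than linear filtering?" *The Annals of Statistics*, **37**, 1172–1206.

Bengs, V., Eulert, M., and Holzmann, H. (2019), "Asymptotic confidence sets for the jump curve in bivariate regression problems," *Journal of Multivariate Analysis*, **173**, 291–312.

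Berestycki, N. (2017), "An elementary approach to Gaussian multiplicative chaos," *Electronic Communications in Probability*, **22**, no. 27.

Canny, J. (1986), "A computational approach to edge detection," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **8**, 679–698.

Castan, S., Zhao, J., and Shen, J. (1990), "Optimal filter for edge detection methods and results," *European Conference on Computer Vision*.

Freeman, W.T., and Adelson, E.H. (1991), "The design and use of steerable filters," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **13**, 891–906.

Haralick, R.M. (1984), "Digital step edges from zero crossing of second directional derivatives," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **6**, 58–68.

Henneuse, H. (2024), "A geometric approach for multivariate jumps detection," arXiv:2410.03231.

Ingster, Y.I., and Suslina, I.A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer: New York.

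Jacob, M., and Unser, M. (2004), "Design of steerable filters for feature detection using Canny-like criteria," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **26**, 1007–1019.

Kakarala, R., and Hero, A.O. (1992), "On achievable accuracy in edge localization," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **14**, 777–781.

Korostelev, A.P., and Tsybakov, A.B. (1993), *Minimax Theory of Image Reconstruction*, Springer: New York.

Maleki, A., Narayan, M., and Baraniuk, R.G. (2012), "Suboptimality of nonlocal means for images with sharp edges," *Applied and Computational Harmonic Analysis*, **33**, 370–387.

Marr, D., and Hildreth, E. (1980), "Theory of edge detection," *Proceedings of the Royal Society of London, Series B*, **207**, 187–217.

Müller, H.G., and Song, K.S. (1994), "Maximin estimation of multidimensional boundaries," *Journal of Multivariate Analysis*, **50**, 265–281.

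Perona, P., and Malik, J. (1990), "Detecting and localizing edges composed of steps, peaks and roofs," *International Conference on Computer Vision*.

Qiu, P. (2002), "A nonparametric procedure to detect jumps in regression surfaces," *Journal of Computational and Graphical Statistics*, **11**, 799–822.

Qiu, P., and Yandell, B. (1997), "Jump detection in regression surfaces," *Journal of Computational and Graphical Statistics*, **6**, 332–354.

Sun, J., and Qiu, P. (2007), "Jump detection in regression surfaces using both first-order and second-order derivatives," *Journal of Computational and Graphical Statistics*, **16**, 289–311.

Wang, Y. (1998), "Change curve estimation via wavelets," *Journal of the American Statistical Association*, **93**, 163–172.

# Appendix

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ or on $g\in\mathcal G$, and $n$ is large.

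## A Two Lemmas on the Proposed Filters

For a pixel $x$ within distance $b$ of $D$, let $z=z(x)$ be a nearest point of $D$. Let $\nu_z$ be the unit normal pointing to the higher side, and let $\theta_z$ be the tangent direction. Write $x=z+t\nu_z$. Put $\bar K(s)=\int_{y_2>|s|}y_2K(|y|)\,dy$. This function is continuous, and $0\le\bar K\le\bar K(0)=1$.

**Lemma A.1** *The following hold uniformly in $g$, $x$ and $\theta$.*

*(i) If $\operatorname{dist}(x,D)>b$, then $EG(x)=O(b^\alpha)$. Otherwise,*
$$EG(x)=C_z\bar K(t/b)\nu_z+O\big(b^\alpha+(nb)^{-1}\big).$$
*This part requires only $b\to0$ and $nb\to\infty$.*

*(ii) If $\operatorname{dist}(x,D)\le b$, then*
$$|EL_\theta(x)-C_z\psi_k(\theta_z-\theta)\,nt|\le0.71\,C_z+O\big((1+n|t|)/\ell\big).$$

**Proof:** (i) The weights of $G$ sum to zero, and their absolute values have a bounded sum. The first assertion therefore follows from (G2). For the second, use the coordinates of (G1) at $z$. In the window, $g(y)=g_0(0)+C_z1\{y_2>0\}+O(b^\alpha)$ outside a strip of width $O(b^{1+\alpha})$. That strip contains a fraction $O(b^\alpha+(nb)^{-1})$ of the pixels of the window. Replacing the sum by an integral costs $O((nb)^{-1})$ and gives the assertion.

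(ii) Use the same coordinates and write $\Phi=\Phi_\theta$. Its derivatives of order $j$ are $O((b+|y|)^{-1-j})$, and $\int|\Phi|=O(h)$. Let $y'$ be the pixel nearest to $x+y$. The average of $\Phi$ over a grid cell differs from its value at the center by $O(n^{-2}(b+|y|)^{-3})$. Hence
$$\frac{2\ell}nEL_\theta(x)=I_1+I_2+O(n^{-2}b^{-1}),\tag{4}$$
where
$$I_1=\int\Phi(y)g(y)\,dy,\qquad I_2=\int\Phi(y)\{g(y')-g(y)\}\,dy.$$

In polar coordinates, $I_1=\int_0^hw(r)\Theta(r)\,dr$, where $\Theta(r)$ is the angular integral of $g$ against a translate of $\psi_k$ on the circle of radius $r$. Replace $g_0$, $g_1$ and $f$ by their Taylor polynomials. This changes $g_0$ and $g_1$ by $O(r^{\gamma-1})$, and changes the indicator on a set of angles of measure $O(r^{\gamma-1})$. If $P$ is the Taylor polynomial of $f$, the two crossing angles now solve
$$\sin\omega=P(r\cos\omega)/r.$$
The right side is a polynomial in $r$ and $\cos\omega$ that vanishes at $r=0$. By the implicit function theorem, both angles are smooth near $r=0$, with uniformly bounded derivatives. Thus $\Theta(r)$ is a polynomial of degree less than $\gamma-1$, plus $O(r^{\gamma-1})$. By (3),
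$$I_1=O(h^\gamma)=O(1/n).\tag{5}$$

For $I_2$, put $\Delta=|t|+1/n\le2b$, $F(y)=y_2-f(y_1)$, and
$$\chi(y)=1\{F(y')>0\}-1\{F(y)>0\}.$$
We have $|y'-y-(0,t)|\le1/(\sqrt2n)$, and $f'=o(1)$ in the window. So $|F(y')-F(y)-t|\le0.71/n$. It follows that $\chi$ vanishes unless $|F(y)|\le\Delta$, and that
$$\Big|\int\chi(y_1,y_2)\,dy_2-t\Big|\le0.71/n\qquad\text{for }|y_1|\le h.\tag{6}$$

Now $g(y')-g(y)=g_1(y)\chi(y)+O(\Delta^\alpha)$. The remainder contributes $O(h\Delta^\alpha)=O(\Delta)$ to $I_2$, since $\Delta\ge1/n$ and $1-\alpha\le1/\gamma$. Replacing $g_1(y)$ by $C_z$ costs at most $C\Delta\int_{-h}^h|y_1|^{\alpha-1}dy_1=O(\Delta)$. On the support of $\chi$ we have $|y_2|\le C(b+|y_1|^{1+\alpha})$. So replacing $\Phi(y)$ by $\Phi(y_1,0)$ costs at most
$$C\Delta\int_{-h}^h\frac{b+|y_1|^{1+\alpha}}{(b+|y_1|)^2}\,dy_1=O(\Delta).$$
Finally, $w$ is bounded, equals 1 on $[b,h/2]$, and vanishes outside $[b/2,h]$. Therefore
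$$\int\Phi(y_1,0)\,dy_1=2\ell\psi_k(\theta_z-\theta)+O(1),\qquad\int|\Phi(y_1,0)|\,dy_1\le2\ell+O(1).$$
With (6), these estimates give
$$|I_2-2\ell C_z\psi_k(\theta_z-\theta)t|\le2\ell C_z(0.71/n)+O(\Delta).$$
Combining this with (4) and (5) proves (ii). □

**Lemma A.2** *Let $U_\theta=L_\theta-EL_\theta$, and fix $\zeta>0$. Under the conditions of Theorem 3.1, the following hold simultaneously with probability tending to 1, uniformly in $g$:*

*(a) $|G(x)-EG(x)|\le n^{-\eta/2}$ for all $x$;*

*(b) $|U_\theta(x)-U_\theta(x')|\le n^{-\eta/2}$ for all $\theta$ and all pixels with $|x-x'|=1/n$;*

*(c) $|\partial_\theta U_\theta(x)|\le C$ for all $\theta$ and $x$;*

*(d) $|U_{\theta_{z(x)}}(x)|\le\delta(\Lambda_k(\eta)+\zeta)$ for all $x$ within distance $b$ of $D$.*

**Proof:** Since $n^2P(|\varepsilon|>n^{2/q})\to0$, we may replace each error by $\varepsilon1\{|\varepsilon|\le n^{2/q}\}$. The truncated errors have mean $O(1/n)$, because $q>2$. Centering them does not affect (a) or (b), where the weights sum to zero. It changes the sums in (c) and (d) by $O(h)$. For the centered truncated errors $\varepsilon_i'$, Bernstein's inequality gives
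$$P\Big(\Big|\sum c_i\varepsilon'_i\Big|>s\Big)\le2\exp\Big\{-\frac{s^2}{2\sigma^2\sum c_i^2+2sn^{2/q}\max|c_i|}\Big\}.$$

Suprema over $\theta$ reduce to $k$ fixed filters. In (a) and (b), both $\sum c_i^2$ and $\max|c_i|$ are $O(n^{-2\eta})$. In (c), they are $O(1/\ell)$ and $O(n^{-\eta})$, respectively. Since $2/q<\eta$, a union bound over $O(n^2)$ sums proves (a)–(c).

In (d), $\max|c_i|=O(n^{-\eta})$ and
$$\sum c_i^2=\frac{1+o(1)}{4\ell^2}\int\Phi_\theta^2=(1+o(1))\frac\pi{2k\ell}.$$
By (G1), only $O(n^{1+\eta})$ pixels lie within distance $b$ of $D$. Since $\delta^2\Lambda_k(\eta)^2k\ell/(\pi\sigma^2)=(1+\eta)\log n$, another union bound proves (d). □

## B Proof of Theorem 3.1

Write $\Lambda=\Lambda_k(\eta)$, and work on the event of Lemma A.2 with $\zeta=0.005$.

Suppose that $M(x)\ge1/\log n$. The errors in Lemma A.1(i) and Lemma A.2(a) are $O(n^{-c})$. Hence $\operatorname{dist}(x,D)\le b$, $M(x)\le C_z+o(1)$, and $\widehat\theta(x)=\theta_z+o(1)$ modulo $\pi$. By Lemma A.1(ii) and Lemma A.2(c),
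$$\frac{L(x)}{C_z}=(1+o(1))\,nt+e(x)+\frac{U_{\theta_z}(x)}{C_z}+o(1),\qquad|e(x)|\le0.71.\tag{7}$$
If $x$ is flagged, (7) and Lemma A.2(d) give
$$n|t|\le1.25+0.71+\Lambda+\zeta+o(1)\le\Lambda+1.97.$$

Conversely, fix $z_0\in D\cap\Omega_\rho$, and consider the segment $z_0+s\nu_{z_0}/n$, $|s|\le\Lambda+1/2$. Its ends are joined by a chain of closed grid cells that meet the segment, with consecutive cells sharing a side. At their centers, $M(x)=C_{z_0}+o(1)$, $C_z=C_{z_0}+o(1)$ and $\nu_z=\nu_{z_0}+o(1)$. So these pixels are not discarded, and (7) gives
$$\frac{L(x)}{M(x)}=n(x-z_0)\cdot\nu_{z_0}+e(x)+\frac{U_{\theta_{z_0}}(x)}{C_{z_0}}+o(1).$$
At the upper end of the chain, this ratio is at least
$$(\Lambda+0.5-0.71)-0.71-(\Lambda+\zeta)-o(1)>-1.25.$$
At the lower end, it is likewise less than $1.25$. By Lemma A.2(b), it changes by at most $1+1.42+o(1)<2.5$ between consecutive pixels. It therefore lies in $[-1.25,1.25]$ at some pixel of the chain. That pixel is flagged, and is within $(\Lambda+1.21)/n$ of $z_0$. □

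## C Three Lemmas on Arbitrary Filters

From now on, lengths are measured in pixels and the errors are Gaussian. The inner product and norm are those of $\ell^2(\mathbb Z^2)$. Given radii $R_1<\dots<R_J$, put
$$A_1=\{|p|\le R_1\},\qquad A_j=\{R_{j-1}<|p|\le R_j\}\quad(j\ge2).$$

The first lemma says that noise reproduces, somewhere in the image, the effect of any pattern with little enough energy at each scale. Its proof is a truncated second moment argument, of the kind used in minimax testing (Ingster and Suslina 2003) and for Gaussian multiplicative chaos (Berestycki 2017).

**Lemma C.1** *Fix $d\in\{1,2\}$, $0<\beta_1<\dots<\beta_J<1$, and $\kappa_1,\dots,\kappa_J>0$ such that*
$$\sum_{j\ge i}\kappa_j<2d(1-\beta_i),\qquad i=1,\dots,J.\tag{8}$$
*Let $R_j=n^{\beta_j+o(1)}$. Let $X$ be a set of at least $n^{d-o(1)}$ pixels, with at most $CR^d$ of them in any disc of radius $R\ge1$. For $x\in X$, let $F_x$ be an event determined by the errors within distance $R_J$ of $x$. Let $v_x$ be supported in $|p|\le R_J$, with*
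$$\|v_x1_{A_j}\|^2\le\sigma^2\kappa_j\log n,\qquad j=1,\dots,J.$$
*Suppose that $F_x$ has probability at least $(\log n)^{-2}$ when $v_x(\cdot-x)$ is added to the errors. Then, for the unshifted errors, $P(\bigcup_{x\in X}F_x)\to1$.*

**Proof:** Take $\sigma=1$. Put $v_{x,j}=(v_x1_{A_j})(\cdot-x)$, $\tilde v_x=\sum_jv_{x,j}$, and
$$Q_{x,j}=\exp\{\langle v_{x,j},\varepsilon\rangle-\|v_{x,j}\|^2/2\}.$$
Then $Q_x=\prod_jQ_{x,j}$ is the likelihood ratio of the shifted errors. Let $E_x$ be the event that
$$\log Q_{x,j}\le(\kappa_j/2)\log n+(\log n)^{3/4}\quad\text{for all }j.$$
Under the shifted law, $\log Q_{x,j}$ is normal with mean $\|v_{x,j}\|^2/2$ and variance $\|v_{x,j}\|^2$. So the complement of $E_x$ has shifted probability at most $Je^{-c\sqrt{\log n}}$. Consequently, $S=\sum_{x\in X}Q_x1_{E_x\cap F_x}$ satisfies $ES\ge|X|/(2\log^2n)$.

The terms indexed by $x$ and $y$ are independent when $|x-y|>2R_J$. For any other pair, let $i=i(x,y)$ be the smallest $i<J$ such that $\|\tilde v_x1_{\{|\cdot-y|\le R_i\}}\|>1$, and let $i=J$ if there is none. Then
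$$\Big\langle\tilde v_x,\sum_{j<i}v_{y,j}\Big\rangle\le\|v_y\|=O(\sqrt{\log n}).$$
Use $E_y$ to bound the factors $Q_{y,j}$ with $j\ge i$, and integrate the remaining factors exactly. This gives
$$E(Q_xQ_y1_{E_y})\le n^{\sum_{j\ge i}\kappa_j/2+o(1)}\exp\Big\langle\tilde v_x,\sum_{j<i}v_{y,j}\Big\rangle\le n^{\sum_{j\ge i}\kappa_j/2+o(1)}.$$
For fixed $x$ and $i<J$, the number of $y$ with $i(x,y)=i$ is at most
$$\sum_{y\in X}\|\tilde v_x1_{\{|\cdot-y|\le R_i\}}\|^2\le CR_i^d\log n.$$
For $i=J$ it is at most $CR_J^d$. By (8), $\operatorname{Var}S\le|X|n^{d-c}=o((ES)^2)$. Hence $P(S>0)\to1$. □

In the next two lemmas, $u$ is uniformly distributed on the unit circle. Other random objects may depend on $u$ arbitrarily. For an interval $I$ and a set $S\subset\mathbb Z^2$, write
$$S_u(I)=\{p\in\mathbb Z^2:p\cdot u\in I\},\qquad\lambda(S)=\sum_{p\in S}\frac1{1+|p|}.$$
If $I$ is nonrandom and $S\subset S_u(I)$ is a random set with $\lambda(S)\le\lambda_0$, the Cauchy–Schwarz inequality gives
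$$E\Big(\sum_{p\in S}|\phi(p)|\Big)^2\le\lambda_0\sum_p(1+|p|)P(p\cdot u\in I)\,\phi(p)^2.\tag{9}$$
For $p\neq0$, the density of $p\cdot u$ is $\pi^{-1}(|p|^2-t^2)^{-1/2}$. Hence $P(|p\cdot u|\le r)\le r/|p|$, and
$$(1+|p|)P(|p\cdot u|\le r)\le1+r,\qquad\lim_{|p|\to\infty}(1+|p|)P(p\cdot u\in I)=|I|/\pi.\tag{10}$$

Let $\xi=(\log n)^{-2}$. Let $\mathcal U$ be the event that $|p\cdot u|>2\xi$ for every lattice point with $0<|p|\le\log n$. A union bound gives $P(\mathcal U^c)=O(1/\log n)$. On $\mathcal U$, the points of any $S_u(I)$ with $|I|\le2\xi$ are more than $\log n$ apart. Summing a harmonic series gives
$$\lambda\big(S_u(I)\cap\{|p|\le n\}\big)\le C\qquad\text{on }\mathcal U,\text{ whenever }|I|\le2\xi.\tag{11}$$

**Lemma C.2** *Let $r\ge1$, let $I\subset[-r,r]$ be a random interval, and let $\phi$ be a nonrandom odd function supported in $|p|\le n$. Then*
$$E\Big[1_{\mathcal U}\Big(\sum_{p\in S_u(I)}\phi(p)\Big)^2\Big]\le C(r+\log\log n)^2\|\phi\|^2.$$

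**Proof:** Convolve $1_I$ with the uniform density on $[-\xi,\xi]$. This changes it by at most 1, and only within $\xi$ of the endpoints. By (9)–(11), the resulting change in the sum has second moment at most $Cr\|\phi\|^2$ on $\mathcal U$.

Since $\phi$ is odd, only the odd part $\chi$ of the convolution contributes. Its Fourier transform satisfies
$$|\widehat\chi(\tau)|=\Big|\frac{\sin\xi\tau}{\xi\tau}\int_I\sin(\tau t)\,dt\Big|\le2\min\Big\{r^2|\tau|,\frac1{|\tau|},\frac1{\xi\tau^2}\Big\},$$
and this bound is nonrandom. With $\widehat\phi(y)=\sum_p\phi(p)e^{ip\cdot y}$, Fourier inversion gives
$$\sum_p\phi(p)\chi(p\cdot u)=\frac1{2\pi}\int\widehat\chi(\tau)\widehat\phi(\tau u)\,d\tau.$$
For every $T>0$, the Cauchy–Schwarz inequality, polar coordinates, periodicity and Parseval's identity give
$$E\Big(\int_{T\le|\tau|\le2T}|\widehat\phi(\tau u)|\,d\tau\Big)^2\le C\int_{|y|\le2T}|\widehat\phi(y)|^2dy\le C(1+T)^2\|\phi\|^2.$$
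By Minkowski's inequality, the root mean square of the sum is at most
$$C\|\phi\|\sum_{T\in2^{\mathbb Z}}(1+T)\min\Big\{r^2T,\frac1T,\frac1{\xi T^2}\Big\}\le C\{r+\log(1/\xi)\}\|\phi\|.\qquad\square$$

The last lemma is the source of the constant $\Lambda_k$.

**Lemma C.3** *Fix $J\ge1$, $0<\beta_0<1$, $0<\mu\le1$, a bounded interval $I$ of positive length, and*
$$\kappa>\frac{2k\beta_0\delta^2|I|^2}{\pi\sigma^2\mu}=\frac{2\beta_0|I|^2}{a\mu\Lambda_k^2}.\tag{12}$$
*Let $H=n^{\beta_0+o(1)}$ and $R_j=H^{j/J}$. Let $V$ be a nonrandom space of even functions, of dimension at most $k$. Let $s$ be a random function supported in $|p|\le H$, with $|s|\le\delta$. Suppose that, on an event $\mathcal E$ of probability at least $\mu$,*
$$|\langle\phi,s\rangle|\le\delta\sum_{p\in S_u(I)}|\phi(p)|\qquad\text{for all even }\phi.\tag{13}$$
*Then, with probability bounded away from zero, $\mathcal E$ occurs and there is an even $v$, supported in $|p|\le H$, such that*
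$$\langle\phi,v\rangle=\langle\phi,s\rangle\ \text{ for all }\phi\in V,\qquad\max_j\|v1_{A_j}\|^2\le\sigma^2(\kappa/J)\log n.$$

**Proof:** On $|p|\le\log\log n$, let $v$ be the even part of $s$. This uses energy $o(\log n)$, which is absorbed by the strict inequality (12). We may therefore restrict all functions to $\log\log n<|p|\le H$.

If $u$ has irrational slope, Weyl's equidistribution theorem, applied column by column, gives
$$\#\{p\in S_u(I):|p|\le R\}\sim2|I|R\qquad(R\to\infty).$$
By partial summation, $\lambda(S_u(I)\cap A_j)/\log n\to2|I|\beta_0/J$ almost surely, for each $j$. Remove from $\mathcal E$ an event of probability $o(1)$, so that this convergence is uniform on what remains. Then (9), (10) and (13) give, for every even $\phi$,
$$E[1_{\mathcal E}\langle\phi1_{A_j},s\rangle^2]\le\Gamma\|\phi1_{A_j}\|^2,\qquad\Gamma=(1+o(1))\frac{2\beta_0\delta^2|I|^2}{\pi J}\log n.$$
Put $\mathcal Q(\phi)=E[1_{\mathcal E}\langle\phi,s\rangle^2]$ and $\mathcal N(\phi)=\sum_j\|\phi1_{A_j}\|$. By Minkowski's inequality, $\mathcal Q(\phi)\le\Gamma\mathcal N(\phi)^2$.

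Choose a basis $\{e_i\}$ of $V$ that diagonalizes $\mathcal Q$, with $\mathcal Q(e_i)\in\{0,1\}$, and let $Y=\sum_i\langle e_i,s\rangle^2$. Then $E(1_{\mathcal E}Y)\le k$. Almost surely on $\mathcal E$, the terms with $\mathcal Q(e_i)=0$ vanish, and so
$$\langle\phi,s\rangle^2\le Y\mathcal Q(\phi)\le Y\Gamma\mathcal N(\phi)^2\qquad\text{for all }\phi\in V.$$
The norm dual to $\mathcal N$ is $\max_j\|v1_{A_j}\|$. By the Hahn–Banach theorem, the functional $\phi\mapsto\langle\phi,s\rangle$ on $V$ is represented by some $v$ with $\max_j\|v1_{A_j}\|^2\le Y\Gamma$. Taking the even part of $v$ preserves both properties.

Finally, choose $\mu'<\mu$ so that (12) still holds with $\mu'$ in place of $\mu$. By Markov's inequality, $\mathcal E\cap\{Y\le k/\mu'\}$ has probability at least $\mu-\mu'-o(1)$. On this event, $v$ has the required bound. □

## D Proof of Theorem 3.2

Let $r>0$ be the constant in (i) or (ii), or let $r=c_*\sqrt{\log n}$ in (iii) or (iv). Suppose that the detector does not fail at accuracy $r$. Then, along a subsequence,
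$$P_g\{nd_\rho(\widehat D,D)\le r\}\ge c_0>0\qquad\text{for all }g\in\mathcal G.\tag{14}$$
We find a surface for which, with probability tending to 1, some pixel farther than $r$ from $D$ is flagged. By enlarging $\beta$, we may assume that $a<\beta<1$. Place the origin at a pixel nearest to the center of the design.

*Step 1: A pixel that is flagged.* For a unit vector $u$, let
$$g^u(y)=\delta1\{y\cdot u>0\}-\delta/2.$$
Its JLC passes through the origin. By (14), some pixel $x_0=x_0(u)$ with $|x_0|\le r$ is flagged under $g^u$ with probability at least $c_0/(2r+1)^2\ge(\log n)^{-2}$. Put $t_0=x_0\cdot u$. Let $\varsigma=1$ if $t_0\ge0$, and $\varsigma=-1$ otherwise. This choice and the one below are made from finite sets, and can be made measurably in $u$.

*Step 2: Many pixels that must not be flagged.* The set $\{|p\cdot u|\le1,\ |p|\le n/20\}$ contains at least $cn$ lattice points. Some substrip of width $\xi$ contains at least $c\xi n$ of them. Taking differences, we obtain at least $c\xi n$ pixels $x$ with
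$$|x\cdot u-t_0|\le\xi,\qquad|x-x_0|\le n/10.$$

Let $H=n^a\log n$ and $P=\lceil\log n\rceil$. For some $l\in\{0,\dots,P-1\}$, at least a fraction $1/P$ of these pixels have $x\cdot u^\perp$ within $H$ of one of the points $(l+jP)H$, $j\in\mathbb Z$. Call the set of such pixels $X(u)$. It lies in $\Omega_\rho$, has at least $cn/\log^3n$ elements, and has at most $CR$ elements in any disc of radius $R\ge1$.

Fix a small $\zeta\in(0,1/2)$. Fix also a smooth function $0\le\Psi\le1$, equal to 1 on $[-2,2]$ and to 0 outside $[-3,3]$. Define
$$\tilde g^u(y)=\delta1\Big\{y\cdot u+\big(\varsigma(r+\zeta)-t_0\big)\sum_j\Psi\Big(\frac{y\cdot u^\perp}H-l-jP\Big)>0\Big\}-\frac\delta2.$$
Its JLC is a line with sparse, flat-topped bumps. In the original units, it is the graph of a function whose $C^\gamma$ norm is
$$O\big((r+1)n^{-1}(H/n)^{-\gamma}\big)=O\big((r+1)/\log^\gamma n\big)=o(1).$$
Hence $\tilde g^u\in\mathcal G$. Every $x\in X(u)$ is at distance at least $r+\zeta-\xi>r$ from this JLC.

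*Step 3: Comparing the two windows.* Let $u$ be uniform and, given $u$, let $x$ be uniform on $X(u)$. Define
$$s(p)=g^u(x_0+p)-\tilde g^u(x+p),\qquad|p|\le n^\beta.$$
Say that $v$ *imitates* $s$ if $v$ and $s$ have the same inner product with every filter. Suppose that such a $v$, centered at $x$, is added to the errors under $\tilde g^u$. The responses at $x$ then have the law of the responses at $x_0$ under $g^u$. So $x$ is flagged with probability at least $(\log n)^{-2}$.

It is therefore enough to show that, with probability bounded away from zero, $s$ is imitated by some $v$ obeying the energy bounds of Lemma C.1 with $d=1$. Indeed, for some $u$ this then holds at a fixed fraction of the pixels of $X(u)$. By Lemma C.1, one of them is flagged under $\tilde g^u$ with probability tending to 1, which contradicts (14).

By construction, $|s|\le\delta$, and
$$s(p)\ne0\quad\text{implies}\quad-\varsigma\,p\cdot u\in[\,|t_0|-\xi,\ r+\zeta+\xi\,].\tag{15}$$
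Write $s=s_1+s_2$, where $s_1=s1_{\{|p|\le H\}}$. The bump is flat on this disc. So $s_1$ is the restriction to the disc of $\pm\delta1_{S_u(I)}$, for a random interval $I\subset[-r-1,r+1]$.

Each point of the support of $s_2$ either satisfies $|p\cdot u+t_0|\le\xi$ or lies under a bump. On $\mathcal U$, points of the first kind contribute $O(1)$ to $\lambda(\operatorname{supp}s_2)$, by (11). Each bump accounts for $O((r+1)H)$ points. For the bump nearest to $x$, these have $|p|>H$. For the $j$th bump on either side, they have $|p|\ge jPH/2$. Thus, on $\mathcal U$,
$$\lambda(\operatorname{supp}s_2)\le C(r+1)\Big(1+\sum_{j\le n}\frac1{jP}\Big)\le C(r+1).$$
By (9) and (10), $E[1_{\mathcal U}\langle\phi,s_2\rangle^2]\le C\delta^2(r+1)^2\|\phi\|^2$ for every $\phi$.

For a detector of type $(k,m)$, let $v'$ be the orthogonal projection of $s_2$ on the span of all the filters, plus the orthogonal projection of $s_1$ on the span of the odd filters. Apply the last bound and Lemma C.2 to orthonormal bases of these spaces, restricting the odd basis functions to $|p|\le H$. This gives
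$$E(1_{\mathcal U}\|v'\|^2)\le C(k+m)\delta^2(r+1+\log\log n)^2.\tag{16}$$
Even and odd functions are orthogonal. Hence, if $v''$ is even and has the same inner products as $s_1$ with the even filters, then $v'+v''$ imitates $s$.

*Proof of (i).* By (15), $s_1$ satisfies (13) with $I=[-\zeta,r+2\zeta]$ and $\mu=1$. Take $\zeta$ so small that $|I|<\Lambda_k$. Then (12), with $\beta_0=a$, holds for some $\kappa<2$. Fix $\kappa<\kappa'<2$, and choose $J$ so large that
$$\kappa'(J-i+1)/J<2(1-ai/J),\qquad1\le i\le J.\tag{17}$$
This is possible because both sides are affine in $i$, and the inequality holds at $i=1$ and $i=J$ for large $J$.

Lemma C.3 supplies $v''$ with probability bounded away from zero. By (16), $\|v'\|^2=o(\log n)$ with probability tending to 1. So $v'+v''$ obeys the bounds of Lemma C.1 with $J+1$ regions. For $j\le J$, we take $R_j=H^{j/J}$ and $\kappa_j=\kappa'/J$. For the last region, we take $R_{J+1}=n^\beta$ and $\kappa_{J+1}>0$ arbitrarily small. Condition (8) follows from (17). This proves (i).

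*Proof of (ii).* Here $r^2<(1+2a)\Lambda_k^2$. Put $\mu_0=2a/(1+2a)$ and $t_*=\mu_0r$. Along a further subsequence, one of the following two cases holds.

First, suppose that $P(|t_0|>t_*)\ge1-\mu_0$. On this event, (15) shows that $s_1$ satisfies (13) with $I=[t_*-\zeta,r+2\zeta]$. Take $\beta_0=a$ and $\mu=1-\mu_0$. As $\zeta\to0$, the right side of (12) tends to $2(1-\mu_0)r^2/\Lambda_k^2<2$. The proof of (i) now applies.

Second, suppose that $P(|t_0|\le t_*)\ge\mu_0$. We compare $g^u$ with the zero surface, which has no JLC, and redefine $s(p)=g^u(x_0+p)$ for $|p|\le n^\beta$. The even part of $s$ is bounded in absolute value by $(\delta/2)1\{|p\cdot u|\le|t_0|\}$. So (13) holds with $I=[0,t_*]$ on the event $|t_0|\le t_*$. With $H=n^\beta$, $\beta_0=\beta$ and $\mu=\mu_0$, the right side of (12) is
$$\frac{2\beta\mu_0r^2}{a\Lambda_k^2}<4.$$
Choose $\kappa<4$ satisfying (12). As in (17), choose $J$ so large that (8) holds with $d=2$, $\beta_j=\beta j/J$ and $\kappa_j=\kappa/J$. All the filters are even, so Lemma C.3 gives a direction $u$ and a function $v$ imitating $s$. Apply Lemma C.1 with $v_x=v$ at every pixel of $\Omega_\rho$. Under the zero surface, some such pixel is flagged with probability tending to 1. This contradicts (14).

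*Proof of (iii).* There are no even filters, so $v'$ imitates $s$. By (16), with probability at least $1/2$ we have $\|v'\|^2\le Cm\delta^2c_*^2\log n$. For small $c_*$, this is at most $\sigma^2(1-\beta)\log n$. Lemma C.1 applies with $J=1$, $R_1=n^\beta$ and $\kappa_1=1-\beta$.

*Proof of (iv).* By (15), the support of $s$ has at most $C(r+1)R$ points in $|p|\le R$. By (2), $|\langle\phi,s\rangle|\le CC_0\delta(r+1)\|\phi\|$ for every $\phi$ in the span of the filters. The projection of $s$ on this span imitates $s$ and has norm at most $CC_0\delta(r+1)$. We conclude as in (iii).

*Attainment of the order $\sqrt{\log n}$.* In the original units, take $b=C_1\sqrt{\log n}/n$, and flag $x$ when $M(x)\ge\delta/2$. The components of $G$ have variance $O((nb)^{-2})$. For large $C_1$, a Gaussian union bound gives $\max_x|G(x)-EG(x)|\le\delta/4$ with probability tending to 1. By Lemma A.1(i), every flagged pixel is then within $b$ of $D$, and a pixel nearest to any point of $D\cap\Omega_\rho$ is flagged. This detector is of type $(0,2)$, and it is single-scale by the remark below. □

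**Remark (the single-scale examples).** Condition (2) is automatic for bounded $R$, so let $R\to\infty$. For a local polynomial fit, and for $G$, the filters are samples at $p/R$ of functions in a fixed finite-dimensional space of continuous, compactly supported functions. Equivalence of norms on that space and convergence of Riemann sums give (2).

For a block of a smoothed image, the span consists of samples of $\sum_{p'}c_{p'}K_0(y+p'/R)$, where $K_0$ is the kernel and $p'$ runs over a fixed finite set. Take $j$ so large that the moments of $(c_{p'})$ of order at most $j$ determine $(c_{p'})$, and expand in $p'/R$ to order $j$. The derivatives of $K_0$ are linearly independent, as one sees by taking Fourier transforms. So the main term lies in a fixed finite-dimensional space and has norm at least $cR^{-j}\max|c_{p'}|$. The remainder is $O(R^{-j-1}\max|c_{p'}|)$, and (2) follows as before.
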